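# A Vanishing Surrogate Gap Certifies Exact Recovery in Linear Sensing, Quadratic Networks and Perturbed Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate Gap Guided Sharpness-Aware Minimization (GSAM) rests on the premise that a small training loss and a small surrogate gap imply generalization. We prove an exact form of this premise for the one-step gap that the algorithm computes. We assume square loss, labels produced by a teacher in the model, and inputs with a density. We treat linear measurements of any analytic parametrization, quadratic networks, and two-layer sigmoidal networks whose activations carry arbitrarily small, neuron-specific random perturbations.

In these models, almost surely, **every interpolator with a singular tangent kernel computes the teacher exactly**. On compact sets, the distance to the teacher is therefore bounded by a power of the training loss, the radius and the rescaled gap, with no additive sampling term. For sparse vectors, low-rank matrices and both network families, a sufficiently over-parameterized student can drive this bound to zero from one sample more than the teacher has free parameters.

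We also show that GSAM, with a loss-dependent schedule, converges to an exact teacher once the loss and the normalized gap are below positive thresholds. In the same examples, there is an open set of starting points from which it succeeds while the iteration without its ascent step fails. The constants and thresholds depend on the instance and are not explicit.

## 1 Introduction

An over-parameterized model has many parameter vectors that fit its training set, and they need not agree on new inputs (Zhang et al., 2017). Flatness has long been proposed as a way to choose among them (Hochreiter & Schmidhuber, 1997). However, the usual measures change under reparametrization (Dinh et al., 2017), and even the flattest interpolators can fail to generalize (Wen, Li & Ma, 2023). Positive results concern particular measures in particular models, such as a scaled Hessian trace in low-rank recovery (Ding et al., 2024).

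Sharpness-Aware Minimization (SAM) trains on the loss at a perturbed weight (Foret et al., 2021). Zhuang et al. (2022) argued that the difference between the perturbed and unperturbed losses, the *surrogate gap*, should be a second objective. Their method, GSAM, reduces it by an ascent step orthogonal to the descent direction. Their generalization bound involves the training loss and the gap only through their sum, which is the objective of SAM. It does not say what a small gap certifies in its own right, or what the ascent step can reach.

We answer both questions in three realizable models. The starting point is that the computed gap controls the *smallest* eigenvalue of the tangent kernel. Wen, Ma & Li (2023) observed this on manifolds of minimizers with constant Hessian rank. We study the points where that eigenvalue vanishes, and show that all of them compute the teacher.

Our contributions are as follows.

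- We prove that a single zero eigenvalue of the tangent kernel forces an interpolator to compute the teacher. In the three models of Sec. 2.3, this holds almost surely for every sample size and width (Thm. 3.3).
- We derive a generalization bound in terms of the training loss and the computed gap, with instance-dependent constants (Thm. 5.2).
- For every analytic least-squares loss, we prove that GSAM with a loss-dependent schedule converges locally to singular interpolators (Thm. 5.1).
- In four examples, we show that these guarantees are attained with $d_*+1$ samples, where $d_*$ counts the teacher's free parameters. Removing the ascent step destroys exact recovery on an open set of initial points (Thm. 6.1).

## 2 Preliminaries

### 2.1 Notations

- $\phi(w,x)$: a real analytic model with parameter $w\in\mathbb R^N$ and input $x\in\mathbb R^d$.
- $w^*$: a fixed teacher, which gives the labels $y_i=\phi(w^*,x_i)$ for $i=1,\dots,n$.
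- $\mathcal T=\{w:\phi(w,\cdot)=\phi(w^*,\cdot)\}$: the closed set of parameters that compute the teacher on all inputs.
- $r(w)=(\phi(w,x_i)-y_i)_{i\le n}$, $s=\|r\|$ and $f=s^2/2$: the residual, its norm and the training loss.
- $g=\nabla f$, $H=\nabla^2f$, $u=g/\|g\|$ and $P=I-uu^\top$.
- $J=Dr$ and $\lambda=\lambda_{\min}(JJ^\top)$: the Jacobian and the smallest eigenvalue of the $n\times n$ tangent kernel.
- An *interpolator* is a zero of $f$. It is *regular* if $\lambda>0$ and *singular* if $\lambda=0$.

### 2.2 SAM and GSAM

For $g\ne0$ and a radius $\rho>0$, the computed surrogate gap is
$$h_\rho(w)=f(w+\rho u)-f(w).$$
Zhuang et al. use $2h_\rho/\rho^2$ as their estimate of sharpness. We also use the *normalized gap*
$$\mu(w)=\frac{\|g\|}{s}=\lim_{\rho\downarrow0}\frac{h_\rho(w)}{\rho\, s}.$$

Let $g_p=\nabla f(w+\rho u)$, and let $g_\perp$ be the component of $g$ orthogonal to $g_p$. Full-batch GSAM is the update
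$$w^+=w-\eta\,(g_p-\alpha g_\perp).\tag{1}$$
SAM is the case $\alpha=0$.

### 2.3 Models

**(A) Linear sensing.** Here $\phi(w,x)=\langle G(w),x\rangle$, where $G:\mathbb R^N\to\mathbb R^d$ is any real analytic map. This includes diagonal networks, matrix and tensor factorizations of any depth, and deep generators with analytic activations.

**(B) Quadratic networks.** Here $\phi(w,x)=\sum_{j=1}^m\epsilon_j\langle v_j,x\rangle^2=x^\top M(w)x$, with fixed signs $\epsilon_j=\pm1$. We assume $M(w^*)\ne0$.

**(C) Perturbed sigmoidal networks.** Let $\sigma$ be bounded and analytic with $\sigma'>0$, for instance $\tanh$. Put
$$\phi(w,x)=a_0+\sum_{j=1}^m a_j\,\sigma_j(\langle v_j,x\rangle+b_j),\qquad 
\sigma_j(z)=\sigma\Big(z+\sum_{l=0}^{2n-1}\xi_{jl}\tanh^l z\Big).$$
The coefficients $\xi_{jl}$ are random, are not trained, and are the same in teacher and student. They may be arbitrarily small. We require $\sum_l l|\xi_{jl}|<1$, so that $\sigma_j'>0$. The teacher has $a_j^*\ne0$ and $v_j^*\ne0$ for $j\le k$, and $a_j^*=0$ for $j>k$.

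**Standing assumption.** The tuple $(x_1,\dots,x_n)$ has a Lebesgue density. In model (C), it has a joint density with $\xi$.

## 3 A vanishing surrogate gap identifies the teacher

All proofs are in Appendix A.

### 3.1 The computed gap controls the bottom of the spectrum

**Lemma 3.1.** *For every compact $K$ there is a constant $C$ such that, for $w\in K$ with $g\neq0$ and $0<\rho\le1$,*
$$\lambda\le\mu^2\le \frac{2h_\rho}{\rho^2}+C(s+\rho).$$
*Moreover, let $\bar w\in K$ be a regular interpolator, and let $v$ be a unit eigenvector of $H(\bar w)$ with eigenvalue $\lambda(\bar w)$. Along $w=\bar w+tv$ with $t\downarrow0$, we have $\mu^2\to\lambda(\bar w)$, and $2h_\rho/\rho^2$ tends to a limit within $C\rho$ of $\lambda(\bar w)$.*

The second statement is essentially due to Wen, Ma & Li (2023). The gap defined by exact maximization over the ball behaves differently: at a minimum it measures the largest eigenvalue (Zhuang et al., 2022, Lemma 3.3). Our results concern the computed gap.

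### 3.2 Every singular interpolator computes the teacher

The next lemma is a form of the Bertini–Sard argument. The same mechanism underlies Connelly's (2005) theorem on generic global rigidity.

**Lemma 3.2.** *Let $R:\mathbb R^N\times\Omega\to\mathbb R^n$ be $C^\infty$, with $\Omega$ open in a Euclidean space. For almost every $\zeta\in\Omega$, the following holds for all $w$ and all $c\in\mathbb R^n$:*
$$R(w,\zeta)=0\ \text{ and }\ c^\top\partial_wR(w,\zeta)=0\quad\Longrightarrow\quad c^\top\partial_\zeta R(w,\zeta)=0.$$

Take $R$ to be the residual and $\zeta$ to be the training inputs. For any smooth architecture, a singular interpolator then matches the teacher's *input gradient* at every $x_i$ with $c_i\neq0$, although only values were fitted. In our models it must match the whole function.

**Theorem 3.3.** *In models (A), (B) and (C), for every $n\ge1$ and every model size, almost surely every singular interpolator belongs to $\mathcal T$.*

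The exceptional null set does not depend on $w$, so one may search for a singular interpolator using the training data. Singularity is also invariant under diffeomorphic reparametrization.

**Consequence for optimization.** Near every interpolator outside $\mathcal T$, the zero set is a manifold of codimension $n$, and $\|g\|^2\ge cf$ for some $c>0$. So if gradient flow converges to an interpolator and its loss does not decay exponentially, the limit computes the teacher.

**The perturbation in (C) cannot simply be removed.** Appendix A.7 gives a counterexample with exact $\tanh$ activations and the zero teacher.

## 4 GSAM with a fixed ascent step size

### 4.1 General idea: keep reducing the gap as the loss vanishes

For $\rho$ small compared with $\|g\|$, Taylor expansion gives
$$g_\perp\approx-\rho PHu=-\rho s\,P\nabla\mu .$$
Thus the ascent step performs gradient descent on $\mu$ within a level set of the loss. By Lemma 3.1 and Thm. 3.3, driving both $s$ and $\mu$ to zero in a bounded region leads to the teacher. The difficulty is that $g_\perp$ shrinks with the loss, so descent can finish at a regular interpolator before $\mu$ has changed much.

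### 4.2 The schedule

We keep the ascent step size $\eta\alpha$ equal to one while the descent step size and the radius decay. We switch the ascent off when the gap is already small relative to the loss. For a fixed $\theta>0$, use (1) with
$$\eta_t=s_t^5,\qquad \rho_t=s_t^4,\qquad \alpha_t=\chi_t/\eta_t,\qquad \chi_t=\mathbf 1\{\mu_t>s_t^{\theta}\}.\tag{2}$$
Each step needs the loss and the same two gradients as SAM. The schedule does not use the size of the teacher.

## 5 Theoretical properties of GSAM

### 5.1 Convergence to singular interpolators

**Theorem 5.1.** *Let $r:\mathbb R^N\to\mathbb R^n$ be any real analytic map, and let $K$ be compact. There are $\mu_0,\theta_0>0$ such that, for every $\theta\in(0,\theta_0]$, there is $s_0>0$ with the following property. If*
$$w_0\in K,\qquad 0<s(w_0)\le s_0,\qquad \mu(w_0)\le\mu_0,$$
*then iteration (1)–(2) is well defined, has finite total length, and converges to a singular interpolator.*

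The theorem assumes no manifold structure, eigengap or boundedness of the iterates. The threshold $\mu_0$ does not shrink with the initial loss.

### 5.2 Generalization

**Theorem 5.2.** *In models (A), (B) and (C), the following holds almost surely. For every compact $K$ there are $C,\kappa>0$ such that, for all $w\in K$ with $g\ne0$ and all $0<\rho\le1$,*
$$\operatorname{dist}(w,\mathcal T)\le C\Big(s(w)+\rho+\frac{\max\{h_\rho(w),0\}}{\rho^2}\Big)^{\kappa}.\tag{3}$$
*If $s$, $g$ and $h_\rho$ are computed from labels corrupted by any vector $e$ with $\|e\|\le1$, then (3) holds with $\|e\|$ added inside the parentheses.*

*With uncorrupted labels, every run covered by Thm. 5.1 converges to a point of $\mathcal T$.*

Since $\phi$ is locally Lipschitz, (3) also bounds the prediction error uniformly on any bounded set of test inputs. The test inputs need not follow the training distribution.

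## 6 Examples: one sample beyond the teacher's parameter count

It remains to show that the right side of (3) can vanish, and that the basin in Thm. 5.1 is nonempty, in problems where interpolation alone does not determine the teacher.

| Student | Teacher | $d_*$ | Range |
|---|---|---|---|
| (A), $G=a\odot b$ with $a,b\in\mathbb R^d$ | $k$-sparse | $k$ | $d_*<n<d$ |
| (A), $G=UV^\top$ with $U,V\in\mathbb R^{D\times D}$ | rank $k$ | $k(2D-k)$ | $d_*<n<D^2$ |
| (B), at least $d$ neurons of each sign | rank $k$ | $kd-\binom k2$ | $d_*<n<\binom{d+1}2$ |
| (C), $d\ge2$ | $k$ neurons | $k(d+2)+1$ | $d_*<n<m-k$ |

**Theorem 6.1.** *In each row of the table, the following hold almost surely.*

1. *The right side of (3) tends to zero along some bounded sequence of parameters and radii.*
2. *For every sufficiently small $\theta$, there is a nonempty open set of initial points from which (1)–(2) converges to a point of $\mathcal T$. From the same points, the iteration with $\chi_t\equiv0$ converges to an interpolator outside $\mathcal T$.*

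The threshold $d_*+1$ does not grow with the width of the student. For sparse vectors it is optimal: with $n=k\ge1$ samples, every set of $k$ coordinates almost surely fits the labels.

## 7 Conclusion

In three realizable models, a vanishing training loss and a vanishing rescaled gap certify exact recovery, and the ascent step of GSAM reaches this certificate locally.

The results have clear limits. The constants in Thms. 5.1 and 5.2 are not explicit, and we claim neither global convergence nor efficiency. Schedule (2) lets $\alpha_t$ grow without bound, unlike the settings used in practice. The comparison with SAM uses the same step-size and radius rule and does not cover every tuning of SAM. For networks with several nonlinear layers acting on the input, we obtain only the gradient matching of Lemma 3.2.

## A Proofs

We use the following standard results (Bierstone & Milman, 1988; van den Dries & Miller, 1996).

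**Łojasiewicz inequalities.** Let $F\ge0$ be analytic on $\mathbb R^N$, and let $K$ be compact. There are $C,\kappa,c>0$ and $\beta<1$ such that
$$\min\{1,\operatorname{dist}(w,F^{-1}(0))\}\le CF(w)^\kappa\quad\text{on }K,$$
and $\|\nabla F\|\ge cF^\beta$ at all points of $K$ where $F$ is sufficiently small.

**Definability.** "Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$, which contains analytic functions restricted to compact balls.

- A definable family of nonempty sets has a definable selection.
- In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, with the function $C^1$ and monotone on each interval.
- A definable function that is positive near $0^+$ equals $at^b(1+o(1))$ there, for some $a>0$ and $b\in\mathbb Q$.

### A.1 Proof of Lemma 3.1

Since $g=J^\top r$, we have $\mu^2=\|J^\top r\|^2/s^2\ge\lambda$ and $\mu=\langle r/s,Ju\rangle\le\|Ju\|$. From $H=J^\top J+\sum_ir_i\nabla^2r_i$ we get
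$$u^\top Hu\ge\mu^2-Cs.\tag{4}$$
Taylor's formula gives $h_\rho\ge\rho\|g\|+\frac12\rho^2u^\top Hu-C\rho^3$. Together with (4), this proves the first statement.

Write $\bar\lambda=\lambda(\bar w)>0$. Along $\bar w+tv$ we have $g=t\bar\lambda v+O(t^2)$ and $s=t\bar\lambda^{1/2}+O(t^2)$. Hence $\mu^2\to\bar\lambda$ and $u\to v$. Finally, $h_\rho\to f(\bar w+\rho v)=\frac12\rho^2\bar\lambda+O(\rho^3)$. ∎

### A.2 Proof of Lemma 3.2

For a nonempty $T\subseteq\{1,\dots,n\}$, let $R_T$ collect the coordinates of $R$ indexed by $T$. Let $\mathcal M_T$ be the set of $(w,\zeta)$ where $R_T=0$ and the full derivative $DR_T$ is onto. It is a smooth manifold with tangent space $\ker DR_T$. By Sard's theorem, almost every $\zeta$ is a regular value of all the projections $\mathcal M_T\to\Omega$. Fix such a $\zeta$.

Suppose that $R(w,\zeta)=0$ and $c^\top\partial_wR=0$. If $DR=0$, there is nothing to prove. Otherwise let $T$ index a maximal independent set of rows of $DR(w,\zeta)$. Then $(w,\zeta)\in\mathcal M_T$, and $\ker DR_T=\ker DR$ at this point.

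By regularity, for every $\dot\zeta$ there is a $\dot w$ with $\partial_wR\,\dot w+\partial_\zeta R\,\dot\zeta=0$. Multiplying by $c^\top$ proves the claim. ∎

### A.3 Proof of Thm. 3.3

Apply Lemma 3.2 to $R_i=\phi(w,x_i)-\phi(w^*,x_i)$. The variable $\zeta$ consists of the inputs and, in model (C), the coefficients $\xi$. Let $w$ be a singular interpolator. Choose $c\ne0$ with $c^\top J=0$, and put $I=\{i:c_i\neq0\}$.

**Model (A).** Differentiating in $x_i$ for some $i\in I$ gives $c_i(G(w)-G(w^*))=0$. Hence $w\in\mathcal T$.

**Model (B).** Almost surely, every label is nonzero and every set of at most $d$ inputs is linearly independent. Differentiating in $x_i$ gives $(M(w)-M(w^*))x_i=0$ for $i\in I$. If $|I|\ge d$, it follows that $M(w)=M(w^*)$.

Suppose that $|I|<d$. The relation $c^\top J=0$ says that $\sum_{i\in I}c_i\langle v_j,x_i\rangle x_i=0$ for every $j$. By independence, $\langle v_j,x_i\rangle=0$ for all $j$ and all $i\in I$. Then $y_i=\phi(w,x_i)=0$, a contradiction.

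**Model (C).** Write $z_{ij}=\langle v_j,x_i\rangle+b_j$, and define $z^*_{ij}$ in the same way for the teacher.

*Step 1: general position.* The following statements hold almost surely.

- (G1) Every set of at most $d+1$ of the vectors $(x_i,1)$ is linearly independent.
- (G2) For every forest on $\{1,\dots,n\}$ with at most $d$ edges, the differences $x_i-x_{i'}$ along its edges are linearly independent.
- (G3) For each $j\le k$, the numbers $z^*_{1j},\dots,z^*_{nj}$ are distinct.
- (G4) Let $j\le k$, let $S$ be a set of at least $d+2$ indices, and let $\pi\neq\mathrm{id}$ be a permutation of $S$. No affine function takes the value $z^*_{\pi(i)j}$ at $x_i$ for all $i\in S$.

Each statement can fail only on a finite union of zero sets of nonzero polynomials. This is clear for (G1)–(G3).

For (G4), choose linear coordinates in which the first coordinate of $x_i$ is $t_i=\langle v_j^*,x_i\rangle$. Failure forces the matrix with rows $(x_i,1,t_{\pi(i)})$, $i\in S$, to have rank below $d+2$. It suffices to find one configuration of full rank. Let $t$ be the indicator of an index moved by $\pi$. Since $|S|\ge3$, the columns $t$, $\mathbf 1$ and $t\circ\pi$ are independent. The other $d-1$ columns are free and can be chosen to complete the rank.

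*Step 2: two identities for each neuron.* Differentiating in $\xi_{jl}$ gives, for $0\le l<2n$,
$$a_j\sum_{i\in I}c_i\,\omega_j(z_{ij})\tanh^lz_{ij}=a_j^*\sum_{i\in I}c_i\,\omega_j(z^*_{ij})\tanh^lz^*_{ij},$$
where $\omega_j(z)=\sigma'(z+\sum_l\xi_{jl}\tanh^lz)>0$. At most $2n$ distinct points occur, and $\tanh$ is injective. Invertibility of the Vandermonde matrix therefore gives an equality of signed measures:
$$a_j\sum_{i\in I}c_i\,\delta_{z_{ij}}=a_j^*\sum_{i\in I}c_i\,\delta_{z^*_{ij}}.\tag{5}$$
The $(v_j,b_j)$ coordinates of $c^\top J=0$ give
$$a_j\sum_{i\in I}c_i\,\sigma_j'(z_{ij})\,(x_i,1)=0.\tag{6}$$

*Step 3: the teacher's neurons are recovered.* Let $j\le k$. By (G3), the right side of (5) has exactly $|I|$ atoms. Hence $a_j\ne0$, and $(z_{ij})_{i\in I}$ is a permutation of $(z^*_{ij})_{i\in I}$.

All coefficients in (6) are nonzero, so (G1) gives $|I|\ge d+2$. By (G4), the permutation is the identity. Now (G1) gives $(v_j,b_j)=(v_j^*,b_j^*)$, and (5) gives $a_j=a_j^*$.

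*Step 4: all other neurons contribute constants.* Suppose that $j>k$, $a_j\ne0$ and $v_j\ne0$. Partition $I$ by the value of $z_{ij}$. By (5), $c$ sums to zero on each class, so each class has at least two elements.

Choose a root in each class, and let $o(i)$ be the root of the class of $i$. For non-roots $i$, the vectors $x_i-x_{o(i)}$ are orthogonal to $v_j$. By (G2), there are fewer than $d$ of them, and they are linearly independent. Since $c$ sums to zero on each class, (6) gives
$$\sum_{i\ne o(i)}c_i\,\sigma_j'(z_{ij})\,(x_i-x_{o(i)})=0.$$
This is a nonempty linear relation with nonzero coefficients, a contradiction.

By Steps 3 and 4, $\phi(w,\cdot)-\phi(w^*,\cdot)$ is constant. It vanishes at $x_1$, so $w\in\mathcal T$. ∎

### A.4 Proof of Thm. 5.1

Let $B$ be a closed ball containing all points within distance $1$ of $K$. Constants $C$ depend only on $r$ and $B$. Where $s>0$,
$$\mu=\|\nabla s\|,\qquad \nabla^2s=\frac{H-\nabla s\nabla s^\top}{s}.$$
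On a bounded neighborhood of $B$ we therefore have $\|\nabla^2s\|\le C/s$ and $\|\nabla^2(\mu^2)\|\le C/s^2$. Where also $g\ne0$, put $q=P\nabla\mu$. Using $\nabla\mu=\nabla^2s\,u$ and (4),
$$q=\frac{PHu}{s},\qquad \|\nabla\mu\|\le \frac Cs,\qquad \langle\nabla\mu,u\rangle\ge-C.\tag{7}$$

#### Step 1: a gradient inequality that is uniform over level sets

We claim that there are $\delta\in(0,\frac12]$, $\mu_1\in(0,1)$ and $\theta_0\in(0,\frac18]$ such that
$$\|q\|\ge\mu^{1-\delta}\qquad\text{whenever }w\in B\text{ and }0<s^{\theta_0}\le\mu\le\mu_1.\tag{8}$$
The argument adapts Kurdyka's (1998) proof of the gradient inequality to a family of level sets.

For $t,\ell\in(0,1)$, let $\psi(t,\ell)$ be the minimum of $\min\{1,\|q\|\}$ on the compact set $\{w\in B:\mu=t,\ s=\ell\}$. If the set is empty, put $\psi=1$. Otherwise select a minimizer $\gamma_\ell(t)$ definably.

On each interval where $\gamma_\ell$ is $C^1$, the function $s$ is constant along it, so $\gamma_\ell'\perp u$. Differentiating $\mu(\gamma_\ell(t))=t$ gives $1=\langle q,\gamma_\ell'\rangle$. Hence $1/\psi\le1+\|\gamma_\ell'\|$.

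Each coordinate of $\gamma_\ell$ is bounded and has a number of monotone pieces that is bounded independently of $\ell$. Therefore
$$\int_0^1\frac{dt}{\psi(t,\ell)}\le C\qquad\text{for all }\ell\in(0,1).$$

The limit $\psi_0(t)=\lim_{\ell\downarrow0}\psi(t,\ell)$ exists and is definable. By Fatou's lemma, $1/\psi_0$ is integrable. Thus $\psi_0$ is positive near $0^+$ and $\psi_0(t)\sim at^b$ with $b<1$. So for some $\delta\in(0,\frac12]$ we have $\psi_0(t)>t^{1-\delta}$ for all small $t$.

It follows that the definable function
$$\ell_*(t)=\sup\{\ell\le1:\ \psi(t,\ell')\ge t^{1-\delta}\text{ for all }0<\ell'<\ell\}$$
is positive for small $t$. Hence $\ell_*(t)>t^L$ on some interval $(0,\mu_1]$, for some $L\ge8$. This proves (8) with $\theta_0=1/L$.

Decreasing $\delta$ preserves (8). By the Łojasiewicz gradient inequality for $f$, we may therefore also assume that
$$\mu\ge s^{1-\delta},\quad\text{and hence}\quad\|g\|\ge s^2,\qquad\text{for }w\in B,\ 0<s\le s_0.\tag{9}$$
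Now fix $\theta\le\theta_0$. Below we decrease $s_0$ finitely many times.

#### Step 2: the update and the decrease of the loss

Let $w\in B$ with $0<s\le s_0$, and write $\Delta=w^+-w$. We have $g_p=g+\rho Hu+O(\rho^2)$. Since $\rho=s^4$, (9) shows that $g_p\ne0$.

The projection $P_p$ onto $g_p^\perp$ satisfies $\|P_p-P\|\le C\rho/\|g\|$. Consequently,
$$g_\perp=-P_p(g_p-g)=-\rho PHu+O(\rho^2/\|g\|)=-\eta\big(q+O(s^2/\mu)\big).$$
The update is therefore
$$\Delta=-\eta\,(g+\chi q+e),\qquad \|e\|\le Cs^4+C\chi s^2/\mu,\qquad\|\Delta\|\le Cs^4.\tag{10}$$

If $\chi=1$, then $\mu\ge s^{1/8}$, so $s/\mu^2\le s^{3/4}$. In this case $\|e\|\le Cs^{3/4}\|g\|$ and $\|\Delta\|^2\le Cs^{3/4}\eta\|g\|^2$.

If $\chi=0$, then $\|e\|\le Cs^2\|g\|$ and $\|\Delta\|\le2\eta\|g\|$.

Since $q\perp g$, Taylor's formula gives, in both cases,
$$\tfrac12\eta\|g\|^2\le f-f^+\le2\eta\|g\|^2.$$
Hence
$$f^+\ge(1-C\eta)f>0,\qquad s-s^+\ge\tfrac12\eta\mu\|g\|.\tag{11}$$
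In particular,
$$\|\Delta\|\le4(s-s^+)/\mu\qquad\text{if }\chi=0.\tag{12}$$
The estimates for $\chi=0$ do not use the switching rule.

#### Step 3: the change of the normalized gap

By (10), the residual norm stays above $s/2$ on the segment from $w$ to $w^+$. Thus $|\mu^+-\mu|\le Cs^3$.

Expand $\mu^2$ to second order and use $\mu^+-\mu\le((\mu^+)^2-\mu^2)/(2\mu)$. With (7) and (10), this gives
$$\mu^+-\mu\le-\chi\eta\|q\|^2+C\eta\|g\|+\frac{C\eta\|e\|}{s}+\frac{C\|\Delta\|^2}{\mu s^2}.\tag{13}$$
Assume now that $\mu\le\mu_1$, and define
$$\Phi=\max\{\mu,\ s^\theta/2\}^\delta.$$

*Case $\chi=1$.* Here $\mu>s^\theta\ge s^{\theta_0}$, so (8) gives $\|q\|\ge\mu^{1-\delta}\ge\mu$. The last three terms of (13) total at most $C\eta s/\mu\le Cs^{5/8}\eta\|q\|^2$. Also $\|g\|+\|e\|\le\|q\|/2$. Therefore
$$\mu^+-\mu\le-\tfrac12\eta\|q\|^2,\qquad \tfrac12\eta\|q\|\le\|\Delta\|\le2\eta\|q\|.\tag{14}$$
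Since $\mu^+\ge s^\theta-Cs^3\ge s^\theta/2$ and $s^+<s$, we have $\Phi=\mu^\delta$ both before and after the step. Concavity, (8) and (14) give
$$\Phi^+-\Phi\le-\tfrac\delta2\,\eta\,\mu^{\delta-1}\|q\|^2\le-\tfrac\delta4\|\Delta\|.$$

*Case $\chi=0$.* By (9), (10) and $\|\Delta\|\le2\eta\|g\|$, inequality (13) gives $\mu^+-\mu\le C\eta\|g\|$. Since $s$ decreases, $\Phi$ can increase only if $\mu^+>s^\theta/2$, and then $\mu\ge s^\theta/4$. In that event, (11) gives
$$\Phi^+-\Phi\le Cs^{-\theta}\eta\|g\|\le Cs^{-2\theta}(s-s^+)\le Cs^{\delta-1}(s-s^+).$$
Moreover, (9) and (12) give $\|\Delta\|\le4s^{\delta-1}(s-s^+)$.

By concavity, $\delta s^{\delta-1}(s-s^+)\le s^\delta-(s^+)^\delta$. So for a sufficiently large constant $C_1$, the function $E=\Phi+C_1s^\delta$ satisfies, in both cases,
$$E^+\le E-\tfrac\delta4\|\Delta\|.\tag{15}$$

#### Step 4: convergence

Put $E_*=\min\{\mu_1^\delta,\delta/4\}$. Choose $\mu_0$ with $\mu_0^\delta<E_*/2$. Then choose $s_0$ so small that every admissible $w_0$ has $E(w_0)<E_*$.

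By induction, (15) keeps $\mu_t\le\mu_1$ and keeps the total length below $1$. The iterates therefore stay in $B$, and (9) and (11) show that every step is defined. They converge to a point $w_\infty$.

If $s_t$ had a positive limit, then (9) and (11) would force it to decrease by a fixed amount at every step. Hence $s_t\to0$, and $w_\infty$ is an interpolator. Since $f_{t+1}\ge(1-C\eta_t)f_t>0$ and $f_t\to0$, we have $\sum_t\eta_t=\infty$.

Suppose that $w_\infty$ is regular. Then $\mu_t^2\ge\lambda(w_t)$ is eventually bounded away from zero, so eventually $\chi_t=1$. By (14), $\|\Delta_t\|\ge\eta_t\mu_t/2$ for all large $t$. The total length is then infinite, a contradiction. ∎

### A.5 Proof of Thm. 5.2

The function $F=f+\det(JJ^\top)$ is analytic and nonnegative. By Thm. 3.3, its zero set lies in $\mathcal T$. On $K$, the distance to $\mathcal T$ is bounded and $F\le C(s+\lambda)$. The Łojasiewicz inequality therefore gives
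$$\operatorname{dist}(w,\mathcal T)\le C(s+\lambda)^\kappa.$$
Lemma 3.1 turns this into (3).

Corrupting the labels leaves $J$ and $\lambda$ unchanged and changes $s$ by at most $\|e\|$. Lemma 3.1 holds for the corrupted loss, with a constant that is uniform in $\|e\|\le1$. This proves the second statement. The last statement follows from Thms. 3.3 and 5.1. ∎

### A.6 Proof of Thm. 6.1

#### Step 1: wrong interpolators accumulate at a singular teacher

In each row we construct interpolators $w^{(j)}\notin\mathcal T$ that converge to a point $\bar w\in\mathcal T$ with $\operatorname{rank}J(\bar w)\le d_*<n$.

*Sparse vectors.* Choose $\nu\ne0$ orthogonal to all inputs. Factor $\beta=G(w^*)+t\nu$ as $a=\sqrt{|\beta|}$ and $b=\operatorname{sign}(\beta)\sqrt{|\beta|}$, and let $t\to0$. In the limit both factors vanish off the teacher's support, so $DG$ has rank at most $k$.

*Low-rank matrices.* Choose a matrix $Z\ne0$ orthogonal to all inputs. From a singular value decomposition $G(w^*)+tZ=O_1\Sigma O_2^\top$, set $U=O_1\Sigma^{1/2}$ and $V=O_2\Sigma^{1/2}$. Along a subsequence $t\to0$, both converge to matrices of rank $k$. At the limit, the space $\{\dot UV^\top+U\dot V^\top\}$ has dimension $k(2D-k)$.

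*Quadratic networks.* Choose a symmetric $Z\ne0$ with $x_i^\top Zx_i=0$ for all $i$. As weights, take the columns of the square roots of the positive and negative parts of $M(w^*)+tZ$. Set all other weights to zero.

At $t=0$, every weight lies in the range of $M(w^*)$. Every first-order variation of $M$ then vanishes as a bilinear form on $\ker M(w^*)$. Such symmetric matrices form a space of dimension $kd-\binom k2$.

*Sigmoidal networks.* Keep the teacher's $k$ neurons and its output bias. Give the remaining neurons zero biases and weights $t\bar v_j$, where the $\bar v_j$ are pairwise non-parallel. Since $m-k>n$, there is a vector of output weights of norm $t$ for which their sum vanishes on all training inputs.

This sum is not the zero function. To see this, fix $j>k$ with $a_j\ne0$. For each other extra neuron $l$, differentiate in a direction orthogonal to $\bar v_l$ but not to $\bar v_j$. If the sum vanished identically, a derivative of $\sigma_j$ would vanish identically. This is impossible for a bounded, strictly increasing function.

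At $t=0$, the extra neurons contribute only constant columns to $J$. Its rank is therefore at most $k(d+2)+1$.

#### Step 2: the bound is attained

By Thm. 3.3, each $w^{(j)}$ is regular. By continuity, $\lambda(w^{(j)})\to\lambda(\bar w)=0$. Take $\rho_j\to0$. The second part of Lemma 3.1 gives points within distance $1/j$ of $w^{(j)}$ at which $s$ and $h_{\rho_j}/\rho_j^2$ tend to zero. This proves part 1.

#### Step 3: the effect of the ascent step

Apply Thm. 5.1 to the closed unit ball $K$ around $\bar w$. Fix $j$ such that $w^{(j)}$ is interior to $K$ and $\lambda(w^{(j)})<\mu_0^2$. Choose $\varepsilon,c>0$ such that the closed ball $B'$ of radius $2\varepsilon$ around $w^{(j)}$ lies in $K\setminus\mathcal T$, and $\lambda\ge c^2$ on $B'$.

The set
$$\big\{w:\ \|w-w^{(j)}\|<\varepsilon,\quad 0<s<\min\{s_0,c\varepsilon/4\},\quad\mu<\mu_0\big\}$$
is open, and it is nonempty by Lemma 3.1. From each of its points, (1)–(2) converges to a point of $\mathcal T$ by Thm. 5.2.

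With $\chi_t\equiv0$, inequality (12) bounds the length traveled inside $B'$ by $4s(w_0)/c<\varepsilon$. The iterates therefore remain in $B'$ and converge. By (9) and (11), their loss tends to zero. The limit is an interpolator outside $\mathcal T$. ∎

### A.7 A counterexample with exact tanh activations

Let the teacher be zero, let $d\ge12$ be even, and let $n=3d/2$. Split the inputs into three groups of size $d/2$. For $l=1,2,3$, choose a nonzero affine function $A_l$ that vanishes on the $d$ inputs outside group $l$. Put
$$z_1=A_1+A_2+A_3,\quad z_2=A_1-A_2-A_3,\quad z_3=-A_1+A_2-A_3,\quad z_4=-A_1-A_2+A_3.$$
The network
$$\sum_{j=1}^4\tanh z_j=-\frac{\sinh2A_1\,\sinh2A_2\,\sinh2A_3}{\prod_j\cosh z_j}$$
interpolates and is not the zero function.

At each training input the four values $|z_j|$ coincide, so the four derivatives $\tanh'z_j$ coincide. The inner parameters thus contribute rank at most $d+1$ to $J$. The output weights and the output bias contribute at most $4$, since the four feature columns sum to zero. Hence $\operatorname{rank}J\le d+5<n$, and this interpolator is singular. ∎

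## B Related works

**Flatness and recovery.** Ding et al. (2024) prove that minimizers of a scaled Hessian trace recover low-rank matrices. Vardhan et al. (2026) prove generalization of the flattest interpolators for multi-index data and homogeneous networks. Those results are quantitative and concern the flattest interpolators. Our certificate has no explicit constants, but it needs only one eigenvalue to vanish, allows any input density, and is attained at $d_*+1$ samples.

**Geometry of interpolators.** Cooper (2021) uses Sard's theorem to show that the interpolators form a manifold for generic labels. Labels produced by a small teacher are not generic, and Thm. 3.3 locates all the singular points that they create in our models. Yoshida et al. (2025) show that a random interpolator generalizes exactly beyond a threshold set by the dimension of the teacher's parameter set. Zhang, Zhang & Luo (2023) study the geometry and local recovery of global minima in two-layer networks. Our criterion applies to an individual interpolator, including in regimes where wrong interpolators accumulate at the teacher.

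**Dynamics.** Bartlett et al. (2023) and Wen, Ma & Li (2023) show that full-batch SAM drifts toward a smaller top eigenvalue, under nondegeneracy assumptions. Minimizers of the gradient norm on level sets form the *talweg*, which Bégout et al. (2026) study in connection with gradient descent. Thm. 5.1 shows that the ascent step of GSAM, under schedule (2), uses this level-set minimization to converge to singular minimizers.
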